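\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\An}{An}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\sm}{\setminus}

\title{A Minimal Set of Shannon-type Inequalities for Bayesian Networks with Local Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thakor, Chan and Grant determined which Shannon-type inequalities remain necessary under functional dependencies. Later work treated full conditional independencies, which involve all the variables. Source independence and the Markov conditions of a Bayesian network are in general not full. We give a minimal set of Shannon-type inequalities for every Bayesian network whose nodes are blocks of variables. Each block may be a Markov random field given its parents and may carry local functional dependencies. Here local means that a variable is determined by variables of its own block, possibly together with all parents of the block. With one block this covers arbitrary functional dependencies. With several it covers all ordinary Bayesian networks, and acyclic networks with independent sources and deterministic encoders but no decoding constraints.
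\end{abstract}

\section{Introduction}

Computer proofs of information inequalities, and the linear programming (LP) bound for network coding, start from the elemental inequalities \cite{Yeu97}. None of these is redundant when the variables are unconstrained. Under constraints many become redundant, and one would like to list the others directly.

Thakor, Chan and Grant \cite{TCG17} did this for arbitrary functional dependencies. Minimal sets were then found for full conditional independence structures \cite{CTG19} and for Markov random fields, with and without functional dependencies \cite{CTG19b,CCY20}. Recently, Jing \emph{et al.} \cite{JGXY26} derived and counted the minimal systems for the dependencies of $(n,n-1,n-1)$ exact repair. All these constraints say that certain atoms of the information diagram vanish.

The independence of two sources in the presence of a third variable is not such a constraint: it says that a sum of two atoms is zero. The same difficulty arises for Bayesian networks, whose Shannon cones are used in causal inference \cite{FC13,Cha14}. We know of no earlier minimal characterization for general Bayesian networks. Drton \emph{et al.} \cite{DHHM24} study a related question for Gaussian distributions, namely what follows from a Bayesian network and one further independence statement.

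In this paper we extend the theorem of \cite{TCG17} from one block of variables to any acyclic network of blocks with local functional dependencies. The class contains all Markov random fields with functional dependencies and all Bayesian networks with deterministic nodes. It does not contain general decoding constraints, or the full conditional independence structures of \cite{CTG19} that do not come from a graph.

Section \ref{sec:bg} defines the constraints and finds the equalities they imply. Section \ref{sec:main} gives two reductions and states the minimal characterization, Theorem \ref{thm}, which is proved in Section \ref{sec:proof}. Section \ref{sec:app} contains special cases and open questions.

\section{Background}\label{sec:bg}

\subsection{Entropy space}

Let $V$ be a finite set of variables. We write unions by juxtaposition. For a real function $h$ on the subsets of $V$, put
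\begin{align*}
H_h(X|K)&=h(XK)-h(K),\\
I_h(X;Y|K)&=h(XK)+h(YK)-h(XYK)-h(K).
\end{align*}
The sets may overlap, so that $H(x|K)=I(x;x|K)$. A \emph{polymatroid} is a function with $h(\emptyset)=0$ and $I(x;y|K)\ge0$ for all $x,y\in V$ and $K\subseteq V$.

\subsection{Network structures}

\begin{definition}[Network structure]
A \emph{network structure} is an ordered partition of $V$ into \emph{blocks}, together with the following data for each block $B$:
\begin{itemize}
\item a set $P_B$ of variables from earlier blocks, its \emph{parents};
\item an undirected graph $G_B$ on $B$;
\item a set of \emph{local dependencies} $Y\to x$, where $x\in B$ and either $Y\subseteq B$ or $P_B\subseteq Y\subseteq P_B\cup B$.
\end{itemize}
Its cone $\Gamma$ consists of the polymatroids that satisfy
\begin{align}
I(B;B^-|P_B)&=0,\label{c1}\\
I(X_1;X_2|X_3P_B)&=0,\label{c2}\\
H(x|Y)&=0\label{c3}
\end{align}
for every block $B$. Here $B^-$ is the union of the earlier blocks, $(X_1,X_2,X_3)$ runs over the partitions of $B$ with no edge of $G_B$ between $X_1$ and $X_2$, and $Y\to x$ runs over the dependencies.
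\end{definition}

Condition \eqref{c2} is void when $G_B$ is complete. The setting of \cite{TCG17} is one block with a complete graph.

We assume two normalizations throughout.
\begin{itemize}
\item[(N1)] Let $Y\to x$ be a dependency of $B$ and let $Z\subseteq B\sm x$. If the component $W$ of $x$ in $G_B-Z$ misses $Y$, then $ZP_B\to x$ is also a dependency.
\item[(N2)] No dependency has $Y=\emptyset$.
\end{itemize}
They lose no generality. In (N1), \eqref{c2} and \eqref{c3} give $H(x|ZP_B)=I(x;B\sm W|ZP_B)=0$, so the dependency can be added. A variable with $\emptyset\to x$ is constant and can be deleted. We repeat these steps until neither applies.

A set $K$ is \emph{closed} if $Y\subseteq K$ implies $x\in K$ for every dependency $Y\to x$. The smallest closed superset of $D$ is $\cl(D)$, and $h(D)=h(\cl(D))$ on $\Gamma$. Following \cite{TCG17}, for closed $K$ and $i,j\notin K$ we write $i\sim_K j$ if $\cl(Ki)=\cl(Kj)$. We call $i$ \emph{$K$-minimal} if $l\sim_K i$ for all $l\in\cl(Ki)\sm K$.

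Let $B_x$ be the block of $x$. We draw an arrow $B'\to B$, and call $B$ a \emph{child} of $B'$, if $B'$ meets $P_B$. Let $\An(D)$ be the union of the blocks with a directed path, possibly trivial, to a block meeting $D$. The blocks in a set $A=\An(D)$ form a network structure. Its cone is the restriction of $\Gamma$, since each of its polymatroids extends to $\Gamma$ by making the variables outside $A$ constant.

\subsection{Separation}

The \emph{moral graph} $G(D)$ has vertex set $\An(D)$. Each block $B\subseteq\An(D)$ \emph{contributes} the edges of $G_B$ and all edges from a variable of $P_B$ to another variable of $P_B\cup B$. For closed $K$, write $X\perp Y|K$ if $G(XYK)-K$ has no path from $X$ to $Y$. Paths of length zero count. If $K$ is not closed, we replace it by its closure.

We also need a second description. Fix a closed set $K$.
\begin{itemize}
\item A block $B$ is \emph{sealed} if $P_B\subseteq K$.
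\item A \emph{root} is a component of $G_B-K$ for a sealed block $B$.
\item The \emph{stream} of a root is the smallest set that contains the root and contains $B\sm K$ whenever it meets $P_B$.
\item A block that meets $K$ \emph{links} two streams if it has a parent in each. This defines the \emph{link graph} on the streams.
\item A \emph{cluster} is the union of the streams in a component of the link graph.
\end{itemize}
We say $K$-stream, $K$-cluster and so on when $K$ needs to be named.

\begin{lemma}\label{lem:streams}
Let $K$ be closed.
\begin{itemize}
\item[(a)] Every variable outside $K$ lies in a stream. A root meets only its own stream. If $B$ is unsealed, a stream that meets $P_B\cup B$ meets $P_B$ and contains $B\sm K$.
\item[(b)] The complement of a stream, and hence of a cluster, is closed. If $y\in\cl(Kx)\sm K$, then $x$ and $y$ lie in the same streams, and $x\in\An(y)$.
\item[(c)] Let $B$ be unsealed. If $B\subseteq\An(K)$, exactly one cluster meets $P_B\cup B$. If $B\subseteq\An(x)\sm\An(K)$, every stream that meets $P_B\cup B$ contains $x$.
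\item[(d)] If $B$ is unsealed, then $K\sm B$ is closed.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from the definitions, by induction along the blocks.

(b) Let $W$ be a stream and $Y\to z$ a dependency with $z\notin K$. If $B_z$ is sealed, $Y$ meets the root of $z$ by (N1). Otherwise $Y$ meets $B_z\sm K$ or contains $P_{B_z}$. In both cases (a) shows that $z\in W$ forces $Y$ to meet $W$, and that $Y\subseteq K\cup W$ forces $z\in W$. So $V\sm W$ and $K\cup W$ are closed. The set $K\cup(V\sm\An(y))$ is closed too, by locality. Each of these three sets contains $y$ if it contains $x$, which gives the claims.

(c) Follow a directed path from $B$ to the first block meeting $K$, or to $B_x$, respectively. Every stream that meets $P_B$ meets the parents of that block.

(d) By (N2), the premise of a dependency of $B$ meets $B$ or contains $P_B$.
\end{IEEEproof}

Call $x\notin K$ \emph{loose} if $B_x$ is unsealed and $x\notin\An(K)$. By (a) and (c), a variable outside $K$ that is not loose lies in exactly one cluster.

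\subsection{Linear codes}

A \emph{code} gives vectors over $\mathbb F_2$ to the variables, block by block, using any number of the following operations.
\begin{enumerate}
\item For some closed set, give a new basis vector, called a \emph{symbol}, to all variables of one root in $B$.
\item For some closed set $Y$, possibly empty, give a linear combination of the vectors held by $P_B$ to all variables of $B\sm Y$.
\end{enumerate}
Let $h(D)$ be the rank of the vectors held by $D$. Then $h\in\Gamma$. Indeed, $H(B|P_B)$ and $H(B|B^-)$ both count the new symbols of $B$, which gives \eqref{c1}. Given $P_B$ only these symbols remain, and each is held by a connected subset of $G_B$, which gives \eqref{c2}. For \eqref{c3}, let $Y'\to x$ be a dependency. A vector given to $x$ by the first operation is held by $Y'$, by (N1). A vector given by the second is held by $Y'$ if $Y'\subseteq B$, and is spanned by the vectors of $P_B\subseteq Y'$ otherwise. Direct sums of codes are codes.

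A vector is \emph{even} or \emph{odd} according to its number of symbols.

\begin{lemma}[Parity]\label{lem:parity}
Suppose that $K$ holds only even vectors and that $a,b$ hold odd vectors $\alpha,\beta$. If $\alpha+\beta$ is a sum of even vectors held by variables of $Kab$, then $I(a;b|K)>0$.
\end{lemma}
\begin{IEEEproof}
Write $\alpha+\beta=\kappa+\alpha'+\beta'$, where $\kappa,\alpha',\beta'$ are even and lie in the spans of $K,a,b$. Then $\alpha+\alpha'$ and $\beta+\beta'$ agree modulo the span of $K$. Being odd, they do not lie in that span.
\end{IEEEproof}

A tree in the link graph of a closed set has a \emph{tree code}. Each stream of the tree gets its own symbol, held by all its variables. For each edge, the sum of the two symbols is given to all variables of one linking block; we say that this \emph{edge sum} is \emph{stored} there. The edge sums form a basis of the even vectors. The tree code of a cluster uses any spanning tree.

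The next proposition adapts the moral graph criterion \cite{LDLL90,Fry90} and the criterion for deterministic nodes \cite{GVP90} to our setting. Using sums of bits to prove dependence goes back to \cite{GP88}.

\begin{proposition}[Separation]\label{prop:sep}
For closed $K$ the following are equivalent: (a) $X\perp Y|K$; (b) $I(X;Y|K)=0$ on $\Gamma$; (c) no $K$-cluster meets both $X$ and $Y$.
\end{proposition}
\begin{IEEEproof}
(a)$\Rightarrow$(b). Split $\An(XYK)\sm K$ into $X'\supseteq X\sm K$ and $Y'\supseteq Y\sm K$ with no edge between them. We prove $I(X';Y'|K)=0$ by adding the blocks of $\An(XYK)$ in order. Let $X_0,Y_0,K_0$ be the parts of $X',Y',K$ before $B$, and $X_1,Y_1,K_1$ the parts in $B$. If $B$ is sealed, \eqref{c1} gives
\begin{multline*}
I(X_0X_1;Y_0Y_1|K_0K_1)\\=I(X_0;Y_0|K_0)+I(X_1;Y_1|K_1P_B),
\end{multline*}
which vanishes by induction and \eqref{c2}. Otherwise $(P_B\cup B)\sm K$ is connected, and lies in $X'$, say. Then $Y_1=\emptyset$, and $I(X_0B;Y_0|K_0)=0$ by induction and \eqref{c1}. This implies the claim.

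(b)$\Rightarrow$(c). Apply Lemma \ref{lem:parity} to the tree code of a cluster that meets both sets.

(c)$\Rightarrow$(a). Let $U$ be the union of the clusters meeting $X$. It suffices to show that no edge of $G(XYK)-K$ leaves $U$. An edge contributed by a sealed block lies in a root. For an unsealed block in $\An(K)$, use Lemma \ref{lem:streams}(c). For any other block $B$, the same lemma shows that the streams meeting $P_B\cup B$ all meet $X$ or all meet $Y$. So $(P_B\cup B)\sm K$ lies inside $U$ or outside $U$.
\end{IEEEproof}

Let $L$ be the space of functions with $h(\emptyset)=0$ that satisfy
\begin{equation}\label{eq:L}
\begin{aligned}
h(D)&=h(\cl(D))&&\text{for all }D\subseteq V,\\
I(x;y|K)&=0&&\text{for closed $K$ with }x\perp y|K.
\end{aligned}
\end{equation}
The cone $\Gamma$ is a face of the polymatroid cone, so its linear span is cut out by the inequalities that are tight on it. By Proposition \ref{prop:sep}, this span is $L$.

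\section{Main results}\label{sec:main}

A \emph{triple} $(i,j|K)$ consists of a closed set $K$ and variables $i,j\notin K$, possibly equal. Within $L$, the inequalities $I(i;j|K)\ge0$ of all triples define $\Gamma$. For a given triple, put
\begin{align*}
E_i&=\{l\notin K:\ l\not\perp j|K,\ \ l\perp j|Ki\},\\
E_j&=\{l\notin K:\ l\not\perp i|K,\ \ l\perp i|Kj\}.
\end{align*}
Thus $E_i$ consists of the variables that $i$ cuts off from $j$. If $i\not\perp j|K$, it contains $\cl(Ki)\sm K$, by Lemma \ref{lem:streams}(b).

For $x\notin K$, let $C_K(x)$ be the component of $x$ in $G(Kx)-K$. Let $N_K(x)$ be the set of variables of $K$ adjacent to this component in $G(Kx)$. These correspond to the requisite observations of \cite{Sha98}.

\begin{definition}[Essential triple]
A triple $(i,j|K)$ is \emph{essential} if
\begin{itemize}
\item[(E1)] $i\not\perp j|K$;
\item[(E2)] $i\in\cl(Kl)$ for all $l\in E_i$, and $j\in\cl(Kl)$ for all $l\in E_j$;
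\item[(E3)] $\cl(N_K(l))=K$ for all $l\in E_i\cup E_j$.
\end{itemize}
\end{definition}

In an essential triple, $i$ and $j$ are $K$-minimal. Conditions (E2) and (E3) come from two reductions. Both use a standard fact: if a functional defining a facet of $\Gamma$ is a sum of two functionals nonnegative on $\Gamma$, then on $L$ each of them is a multiple of it.

\begin{proposition}[Reduction 1]\label{red1}
Let $(i,j|K)$ define a facet of $\Gamma$, and let $l\in E_i$. Then $(l,j|K)$ defines the same facet. If $i$ is $K$-minimal, then $i\in\cl(Kl)$.
\end{proposition}
\begin{IEEEproof}
Since $l\perp j|Ki$, on $L$ we have
\[
I(i;j|K)=I(l;j|K)+I(i;j|Kl).
\]
In the tree code of a cluster containing $l$ and $j$, the first summand is positive. The second is zero, because the vectors of $Kl$ span everything. So the first defines the facet and the second vanishes on $\Gamma$.

Suppose that $i$ is $K$-minimal and $i\notin\cl(Kl)$. Then $Y_1=\cl(Ki)$ and $Y_2=\cl(Kl)$ intersect in $K$. Follow a path from $j$ to $i$ in $G(Y_1Y_2j)-K$ up to its first vertex in $Y_1\cup Y_2$. It shows that $Y_1\not\perp j|Y_2$ or $Y_2\not\perp j|Y_1$. This is impossible, since $I(i;j|Kl)$ and $I(l;j|Ki)$ vanish on $\Gamma$.
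\end{IEEEproof}

\begin{proposition}[Reduction 2]\label{red2}
Let $(l,j|K)$ define a facet of $\Gamma$, and put $K_0=\cl(N_K(l))$. Then $(l,j|K_0)$ defines the same facet.
\end{proposition}
\begin{IEEEproof}
We have $l\perp K|K_0$, so on $L$
\begin{align*}
I(l;j|K)&=I(l;jK|K_0)\\&=I(l;j|K_0)+I(l;K|K_0j).
\end{align*}
Some $K_0$-cluster therefore contains $l$ and meets $jK$. It cannot meet $K$, so it contains $j$. Hence the first summand does not vanish on $\Gamma$.
\end{IEEEproof}

The main theorem says that no other reduction is needed.

\begin{theorem}[Minimal characterization]\label{thm}
Consider a network structure, normalized by (N1) and (N2). A function $h$ belongs to $\Gamma$ if and only if it belongs to $L$ and satisfies the following inequalities.

Type 1:
\[
I(i;j|K)\ge0,
\]
where $(i,j|K)$ is essential and $i\not\sim_K j$.

Type 2:
\[
H(i|K)\ge0,
\]
where $(i,i|K)$ is essential.

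For each of these inequalities, some $h\in L$ violates it and satisfies all the others. Hence they correspond one-to-one to the facets of $\Gamma$.
\end{theorem}

As in \cite{TCG17}, the triples $(i,j|K)$ and $(a,b|K')$ count as the same if $K=K'$ and, possibly after exchanging $a$ and $b$, we have $a\sim_K i$ and $b\sim_K j$.

\begin{remark}
For one block with a complete graph, (E1) and (E3) always hold. The set $E_i$ is $\cl(Ki)\sm K$ if $j\notin\cl(Ki)$, and $V\sm K$ otherwise. So (E2) says that $i$ and $j$ are $K$-minimal, and that they are equivalent only if there is just one class of $K$-minimal variables. This is Theorem 1 of \cite{TCG17}.
\end{remark}

\begin{example}
Let $s,s'$ be independent sources and let $z$ be a function of them. The essential triples give the five quantities
\[
I(s;z),\ I(s';z),\ I(s;s'|z),\ H(s|s'z),\ H(s'|sz).
\]
The inequality $H(z|s')\ge0$ is needed under the dependency alone. With independent sources, $H(z|s')=I(s;z)+I(s;s'|z)$. Its triple satisfies (E3) at $l=z$ and fails it at $l=s$. So it is not enough to impose (E3) on $i$ and $j$.
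\end{example}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Every facet of $\Gamma$ is defined by some triple $(i,j|K)$. Choose one with $|K|$ as small as possible. By Proposition \ref{red1} we may replace $i$ by a $K$-minimal member of $\cl(Ki)\sm K$, and likewise $j$. Then (E1) and (E2) hold. Propositions \ref{red1} and \ref{red2} and the choice of $K$ give (E3). So the listed inequalities define $\Gamma$ within $L$.

For non-redundancy, fix an essential triple $e=(i,j|K)$. A \emph{witness} for a triple $e'=(a,b|K')$ is a function $h\in\Gamma$ with $I_h(e)=0<I_h(e')$. We will construct $\delta\in L$ with the following properties.
\begin{itemize}
\item[(P1)] $I_\delta(e)=\pm1$, and $I_\delta(e')\in\{0,\pm1\}$ for all triples $e'$.
\item[(P2)] Every essential triple $e'$ other than $e$ with $I_\delta(e')=I_\delta(e)$ has a witness.
\end{itemize}
Let $h_0$ be the sum of these witnesses. For large $c$, the function $ch_0-I_\delta(e)\,\delta$ violates the inequality of $e$ and no other listed inequality. So (P1) and (P2) prove the theorem. The function $\delta$ takes the place of the single negative atom used in \cite{TCG17}.

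\subsection{Properties of an essential triple}

Put $[i]=\cl(Ki)\sm K$, $[j]=\cl(Kj)\sm K$ and $A=\An(Kij)$. Let $S$ be the union of the $K$-clusters that contain $i$ or $j$. Let $\Ob$ be the set of blocks that meet $K$ and have a parent in $S$. If a block has a parent in $S$, then on any directed path from it the first block meeting $K$ belongs to $\Ob$.

\begin{lemma}\label{lem:ends}
The following hold, also with $i$ and $j$ exchanged.
\begin{itemize}
\item[(a)] $[i]\subseteq E_i\cap B_i$. Every $l\in E_i$ lies in $A$ and in the same streams as $i$.
\item[(b)] If $i\sim_K j$, then $S=E_i=E_j$ is a single stream. Otherwise $E_i\cap E_j=\emptyset$.
\item[(c)] If $i\not\sim_K j$, then $l\not\perp j|Ki$ if and only if $l\in S\sm E_i$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from (E2) and Lemma \ref{lem:streams}(b).

(b) If $i\sim_K j$, then $l\perp j|Ki$ for all $l$, so $E_i=E_j=S$. By (a), all roots in $S$ lie in the same streams, so there is only one. Conversely, if $l\in E_i\cap E_j$, then $H(j|Ki)=I(l;j|Ki)=0$ on $\Gamma$. Hence $j\in[i]$ and $i\sim_K j$.

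(c) If $l\not\perp j|Ki$, then $I(l;ij|K)$ does not vanish on $\Gamma$. So $l\in S$, and $l\notin E_i$ by definition. Conversely, let $l\in S\sm E_i$. If $l\not\perp j|K$, we are done. Otherwise $i$ shares one cluster with $l$ and another with $j$, and neither contains both $l$ and $j$. So $i$ is loose, and $i\notin\An(Klj)$ by Lemma \ref{lem:streams}(c). Thus $B_i$ has no child in $\An(Kijl)$. There is a walk from $l$ through $i$ to $j$ in $G(Kijl)-K$. Replacing its vertices in $B_i$ by a parent of $B_i$ outside $K$ gives a walk that avoids $\cl(Ki)$.
\end{IEEEproof}

By (c), a $\cl(Ki)$-cluster containing $j$ lies in $S$. Its linking blocks therefore belong to $\Ob\cup\{B_i\}$.

\begin{lemma}\label{lem:reach}
Let $x\in E_i\cup E_j$ and $C=C_K(x)$. Then $C\subseteq S\cap A$. Suppose that $D$ meets $B_x$ and every block of $\Ob$. Then $G(D)$ contains every edge of $G(Kx)$ incident with $C$. Moreover, every variable of a block $B\in\Ob$ is joined to $C$ in $G(D)$ by a walk inside $C\cup B\cup(P_B\cap S)$.
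\end{lemma}
\begin{IEEEproof}
Each member of $C$ shares a cluster with $x$, so $C\subseteq S\cap A$ by Lemma \ref{lem:ends}(a). Consider a block that contributes an edge incident with $C$. If it is unsealed, it has a parent in $C$. It has a directed path to $B_x$ or to a block meeting $K$, hence to $B_x$ or to a block of $\Ob$. So it lies in $\An(D)$. If it is sealed, it contains a root $R\subseteq C$. Then either $x\in R$, or an unsealed child contributes an edge from $R$ to $C\sm R$. Again the block lies in $\An(D)$.

For $B\in\Ob$, the set $K\sm B$ is closed by Lemma \ref{lem:streams}(d). By (E3), some $l\in B$ lies in $N_K(x)$. Every variable of $B$ is joined to $l$ through a parent in $S$.
\end{IEEEproof}

\subsection{The perturbation}

Possibly after exchanging $i$ and $j$, one of three cases holds. In each we define a set $Z$.
\begin{itemize}
\item \emph{Case 1:} $i\sim_K j$, or neither $i$ nor $j$ is loose. Put $Z=K$.
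\item \emph{Case 2:} both are loose, $i\notin\An(j)$ and $j\notin\An(i)$. Put $Z=K\cup[i]\cup[j]$.
\item \emph{Case 3:} $i\not\sim_K j$, $j$ is loose and $i\in\An(Kj)$. Put $Z=K\cup[j]$.
\end{itemize}
To see this, let $j$ be loose and $i\notin\An(Kj)$. If $i$ were in a root, its stream would have no links and would miss $j$, contrary to (E1). So $i$ is loose, and we are in Case 2 or, after the exchange, in Case 3.

Put $Q=(S\cap A)\sm Z$. Let $\Ob^*$ consist of the blocks of $\Ob$ and the blocks that meet $Z\sm K$. The latter are unsealed and have no child in $A$. Hence, in the structure on $A$, the set $Z$ is closed and its streams are the $K$-streams with $Z$ removed.

In that structure $Q$ is a single $Z$-cluster. In Case 1, $S$ is a single $K$-cluster. In Case 2, the new links at $B_i$ and $B_j$ join all clusters containing $i$ and all clusters containing $j$, and one cluster contains both. In Case 3, every cluster containing $i$ contains $j$, by (E1) and Lemma \ref{lem:streams}(c), and $B_j$ joins the clusters containing $j$. The blocks of $\Ob^*$ are exactly those that meet $Z$ and have a parent in $Q$.

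Define
\[
g(D)=\begin{cases}
1&\text{if $D$ misses $Q$ and meets each }B\in\Ob^*,\\
0&\text{otherwise,}
\end{cases}
\]
and $\delta=g-g(\emptyset)$. Direct evaluation shows that $I_\delta(a;b|K')=0$ unless $K'$ misses $Q$ and, up to exchanging $a$ and $b$, one of the following holds.
\begin{itemize}
\item[($\alpha$)] $K'$ meets every block of $\Ob^*$, and $a,b\in Q$. The value is $-1$.
\item[($\beta$)] $K'$ misses exactly two blocks of $\Ob^*$, namely $B_a$ and $B_b$, and $a,b\in Z$. The value is $-1$.
\item[($\gamma$)] $K'$ misses exactly one block $B\in\Ob^*$, with $b\in B\cap Z$ and $a\in Q\cup B$. The value is $+1$.
\end{itemize}
The triple $e$ has form ($\alpha$), ($\beta$), ($\gamma$) in Cases 1, 2, 3, respectively. This gives (P1).

We check that $\delta\in L$. By Lemma \ref{lem:streams}(b) and (d), the sets $A\sm Q$ and $A\sm(Q\cup B)$, $B\in\Ob^*$, are closed in $A$. So $g(D)=g(\cl(D))$. In each of the three forms, $G(K'ab)$ contains all blocks of $\Ob^*$. The part of $Q$ in this graph is connected: each of its variables is joined through ancestors to the root of any stream containing it, and linked streams are joined among the parents of the linking block. Each of $a,b$ lies in $Q$ or has a parent there. So $a\not\perp b|K'$, and $\delta$ satisfies \eqref{eq:L}.

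For (P2), let $e'=(a,b|K')$ be essential, with $I_\delta(e')=I_\delta(e)$, and suppose that it has no witness. We must show that it is the same as $e$.

\subsection{Locating $a$ and $b$}

We first prove that, possibly after exchanging $a$ and $b$,
\begin{equation}\label{eq:loc}
\begin{gathered}
a\in E_i,\qquad b\in E_j,\qquad K'\cap S\cap A=\emptyset,\\
K'\text{ meets every block of }\Ob.
\end{gathered}
\end{equation}
In this subsection we work in the structure on $A$, and write $K'$ and $S$ for their intersections with $A$. A witness there extends to $V$ by constants. Positivity of $I(e')$ in a code is checked with Lemma \ref{lem:parity}.

\emph{Case 1.} Suppose that $e'$ has form ($\beta$). Take the tree code of $Q$, and give all of $B_a$ a symbol held by one of its parents, and likewise $B_b$. Then $K'$ holds only even vectors and $K'ab$ holds all edge sums, so $I(e')>0$. The vectors of $K$ span everything, so $I(e)=0$. This is a witness.

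So $e'$ has form ($\alpha$). If $i\sim_K j$, Lemma \ref{lem:ends}(b) gives \eqref{eq:loc}. Otherwise suppose that $a,b\notin E_i$. As $j$ is not loose, it lies in only one $\cl(Ki)$-cluster. This cluster contains $a$ and $b$ by Lemma \ref{lem:ends}(c). Take its tree code. If $B_i$ stores an edge sum, then it is unsealed, and it lies in $\An(K)$ because $i$ is not loose. Pass such sums along a directed path to a block of $\Ob$, giving them to all variables of the blocks on the way.

Now $K$ and $K'$ hold all edge sums, while $K'$ and $i$ hold only even vectors. This is a witness. Hence $\{a,b\}$ meets $E_i$, and by symmetry it meets $E_j$. These sets are disjoint, so \eqref{eq:loc} holds.

\emph{Case 2.} Suppose that $e'$ has form ($\alpha$). In the tree code of the $Z$-cluster $Q$ we have $I(e')>0$. The vectors held by $K$, by $i$ and by $j$ form three disjoint sets of edge sums. These are linearly independent, so $I(e)=0$, and we have a witness.

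So $e'$ has form ($\beta$). Suppose that $B_i$ is neither $B_a$ nor $B_b$. Restrict the structure to $\An(Kj)$, which omits $B_i$, and put $K''=K'\cap\An(Kj)$. Lemma \ref{lem:reach}, with $x=j$ and $D=K''ab$, gives a walk from $a$ to $b$ inside $Q\cup B_a\cup B_b\cup B_j$. If $B_j$ is neither $B_a$ nor $B_b$, replace the vertices of the walk in $B_j$ by a parent of $B_j$ in $Q$. The walk now avoids $K''$.

So some polymatroid of the restricted structure has $I(a;b|K'')>0$. Its extension has $i$ constant and is a witness. By symmetry we conclude that $\{B_a,B_b\}=\{B_i,B_j\}$, which gives \eqref{eq:loc}.

\emph{Case 3.} Here $e'$ has form ($\gamma$), with missed block $B$. If $B=B_j$ and $a\in E_i$, then \eqref{eq:loc} holds. We find a witness in all other situations.

\emph{Case 3.1: $B\ne B_j$ and $a\in B\cup B_j\cup E_i$.} The set $K''=K'\sm B_j$ is closed by Lemma \ref{lem:streams}(d), and it misses $S\cup B$. We claim that $a\not\perp b|K''$. If $a\in B$, the two have a common parent in $Q$. Otherwise apply Lemma \ref{lem:reach} with $D=K''ab$, taking $x=j$ if $a\in B_j$ and $x=a$ if not.

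Take the tree code of a $K''$-cluster containing $a$ and $b$. The block $B_j$ stores no edge sum. Give its symbols only to $B_j\sm Z$. This does not affect $a$ or $b$, and $[j]$ now holds nothing. So $I(e)=0$ and $I(e')=I(a;b|K'')>0$.

\emph{Case 3.2: $a\notin E_i$ and Case 3.1 does not apply.} Then $a\in S\sm E_i$. Put $Y=\cl(Ki)$. By Lemma \ref{lem:ends}(c), some $Y$-cluster $X$ contains $a$ and $j$. Take its tree code.

If $B_j$ is sealed for $Y$, then $X$ is a root in $B_j$. Thus $a\in B_j$, so $B=B_j$, and $b\in X$ by Lemma \ref{lem:streams}(b). The code is then a witness, since $K$, $K'$ and $i$ hold nothing.

So let $B_j$ be unsealed for $Y$. Pass the edge sums stored in $B_i$ along a directed path to a block of $\Ob$ or to $B_j$. This is possible because $i\in\An(Kj)$. Every edge sum is now held by a whole block of $\Ob$ or is spanned by the vectors of $P_{B_j}$. Also, $P_{B_j}$ holds a symbol. Let $\sigma$ be a symbol held by $a$. It follows that the vectors of $P_{B_j}$ span an odd vector $\eta$ such that $\sigma+\eta$ is a sum of edge sums held by blocks of $\Ob$. If $a\in B_j$, we take $\eta=\sigma$.

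If $B=B_j$, replace the contents of $B_j$ by the single vector $\eta$, given to $B_j\sm Y$. Then $j$ holds only $\eta$, and $Ki$ holds only even vectors, so $I(e)=0$. Since $a$ holds $\sigma$, $b$ holds $\eta$ and $K'$ meets every block of $\Ob$, we have $I(e')>0$.

If $B\ne B_j$, then $a\notin B_j$. Add, with new symbols, the tree code of the $Z$-cluster $Q$. Give all of $B$ a symbol $\tau$ of this second code held by one of its parents. As before, the vectors of $P_{B_j}$ span an odd vector $\eta'$ of the second code such that $\tau+\eta'$ is a sum of edge sums held by blocks of $\Ob$. Replace the contents of $B_j$ by the single vector $\eta+\eta'$, given to $B_j\sm Y$.

Counting only symbols of the first code, this vector is odd and all vectors of $Ki$ are even. So $I(e)=0$. Counting all symbols, $K'$ holds only even vectors. It holds $\eta+\eta'$, since it meets $[j]$, and $K'b$ meets every block of $\Ob$. Hence
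\[
\sigma+\tau=(\sigma+\eta)+(\tau+\eta')+(\eta+\eta')
\]
shows that $I(e')>0$. This completes the proof of \eqref{eq:loc}.

\subsection{Identifying the conditioning set}

We return to the structure on $V$ and proceed in three steps.

\emph{Step 1: $K'$ misses $S$.} Otherwise choose $l\in K'\cap S$ in the earliest possible block. By \eqref{eq:loc}, $l\notin A$. Lemma \ref{lem:ends} then gives $i\not\sim_K j$, $l\not\perp j|Ki$ and $l\not\perp i|Kj$.

In the link graph of $\cl(Ki)$, take a shortest path from a stream containing $j$ to a stream containing $l$, and form its tree code. Let $\sigma$ and $\sigma'$ be the first and last symbols. Since the path is shortest, $j$ lies only in the first stream, and $B_j$ links no two streams of the path. So $j$ holds only $\sigma$. As $Ki$ holds only even vectors, $I(e)=0$.

The last stream meets $A$, so it does not start in $B_l$. Hence a parent of $B_l$ holds $\sigma'$. Form a second code in the same way with $i$ and $j$ exchanged, with first and last symbols $\tau$ and $\tau'$.

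In the direct sum, erase everything outside $A\cup\An(l)$. Replace the contents of $B_l$ by $\sigma'+\tau'$, given to all of $B_l$. Nothing changes on $A$, so $I(e)=0$ still holds. Symbols are held only by variables of $S$ that lie in $A$ or before $B_l$, so $K'$ holds only even vectors. It holds $\sigma'+\tau'$, and $K'ij$ holds every edge sum. Thus $I(i;j|K')>0$ by Lemma \ref{lem:parity}.

The set $K$ holds only edge sums stored in blocks of $\Ob$, and $K'$ holds these too. Since $i\in\cl(Ka)$ and $j\in\cl(Kb)$ by (E2), we get $I(a;b|K')\ge I(i;j|K')>0$. This is a witness, a contradiction.

By Step 1, $K'\perp ij|K$. Hence on $\Gamma$
\begin{equation}\label{eq:enlarge}
I(i;j|K)=I(i;j|KK').
\end{equation}

\emph{Step 2: $K\subseteq K'$.} Otherwise some $K'$-cluster $X$ meets $K$. Then $K\sm X$ is a proper closed subset of $K$, so $X$ meets $N_K(a)$ by (E3). By Lemma \ref{lem:reach} with $x=a$ and $D=K'a$, there is a path from $X$ to $a$ in $G(K'a)-K'$.

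If an edge of this path leaves $X$, its contributing block is unsealed for $K'$ and lies outside $\An(K')$, by Lemma \ref{lem:streams}(a) and (c). That block then lies in $\An(a)$, and Lemma \ref{lem:streams}(c) gives $a\in X$. So $a\in X$ in any case, and likewise $b\in X$.

In the tree code of $X$ we have $I(e')>0$. The set $K'$ holds all edge sums and $K$ holds a symbol, so their vectors span everything. By \eqref{eq:enlarge}, $I(e)=0$. This is again a witness.

\emph{Step 3: $K'=K$.} By Step 1 and Lemma \ref{lem:ends}(a), $K'\perp a|K$. A variable of $N_{K'}(a)\sm K$ would be joined to $a$ in $G(K'a)-K$, so $N_{K'}(a)\subseteq K$. Condition (E3) for $e'$ now gives $K'\subseteq K$.

Finally, $a$ and $b$ are $K$-minimal, with $i\in\cl(Ka)$ and $j\in\cl(Kb)$. So $a\sim_K i$ and $b\sim_K j$, and $e'$ is the same as $e$. This proves (P2) and Theorem \ref{thm}.

\section{Applications and Future work}\label{sec:app}

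Conditions (E1)--(E3) involve only closures and graph searches, so the minimal set can be generated without linear programming. For an ordinary Bayesian network the blocks are singletons, there are no dependencies, and $\perp$ is $d$-separation \cite{LDLL90}.

\begin{corollary}[Bayesian networks]
Consider the polymatroids that satisfy the Markov conditions of a directed acyclic graph. The facets of this cone are given, without repetition, by two families. The first is $H(x|M_x)\ge0$ for $x\in V$, where $M_x$ consists of the parents of $x$, its children and their other parents. The second is $I(i;j|K)\ge0$ for the pairs $\{i,j\}$ and sets $K\subseteq V\sm\{i,j\}$ such that
\begin{enumerate}
\item $i\not\perp j|K$;
\item for $l\notin Kij$, $l\not\perp j|K$ implies $l\not\perp j|Ki$, and $l\not\perp i|K$ implies $l\not\perp i|Kj$;
\item for $l\in K$, both $l\not\perp i|K\sm l$ and $l\not\perp j|K\sm l$.
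\end{enumerate}
\end{corollary}
\begin{IEEEproof}
All sets are closed, so (E2) says $E_i=\{i\}$ and $E_j=\{j\}$. Also, $l\in K$ lies in $N_K(i)$ exactly when $l\not\perp i|K\sm l$. This gives the second family. For $i=j=x$, (E2) says $M_x\subseteq K$, and then $N_K(x)=M_x$.
\end{IEEEproof}

\begin{corollary}[Independent sources]
Suppose that $k$ of $n$ variables are mutually independent, where $2\le k<n$, and that there is no other constraint. Then the number of facets is
\[
n+\binom n2 2^{n-2}-\binom k2 2^{k-2}-k(n-k)(2^{k-1}-1).
\]
\end{corollary}
\begin{IEEEproof}
Make each source a block without parents. Put the other variables in one block with a complete graph and all sources as parents. Then $G(D)$ is complete if $D$ meets this block, and has no edges otherwise. The Type 2 inequalities are $H(x|V\sm x)\ge0$. For $i\ne j$, (E1) fails exactly when $Kij$ consists of sources. Otherwise (E2) holds, and (E3) fails exactly when one of $i,j$ is a source and $K$ is a nonempty set of sources.
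\end{IEEEproof}

For an acyclic communication network, make each independent group of sources a block without parents, with any dependencies inside the group. Make each edge variable $x$ a block $B$ whose parents are its inputs, and add $P_B\to x$ if its encoder is deterministic. Theorem \ref{thm} then gives the minimal set under source independence and encoding together.

Decoding and capacity constraints can be appended to this list to obtain the LP bound. A decoding constraint is in general not local, and we do not claim that the list stays minimal once it is added. Finding the minimal set in that case remains open here. So does the extension to blocks with arbitrary full conditional independence structures.

\end{document}
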